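\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\game}{\mathsf{G}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPTIME}{\mathsf{EXPTIME}}
\newcommand{\bx}[2]{[#1\,{:}\,{#2}]}

\title{A Short Hardness Proof for Window-Stability\\ in Graphs and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A window-stability objective asks that the average reward in a window moving
along a run stay between two bounds. Br\'azdil, Forejt, Ku\v{c}era, and
Novotn\'y proved that solving one such objective is $\NP$-hard for graphs and
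$\PSPACE$-hard for games, even when the rewards are one-dimensional and all
numbers are written in unary. We give a short proof of this theorem, by a direct
reduction from $\mathsf{SAT}$ and $\mathsf{QBF}$ with rewards $0$, $1$, and~$2$.
The same gadget shows that the one-dimensional problem, with all numbers bounded
by the number of states, is $\PSPACE$-complete for graphs and
$\EXPTIME$-complete for games.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A controlled system is often modelled by a finite graph with rewards on its
states, or by a two-player game if some of the decisions are made by an
opponent. The \emph{mean payoff} of a run says how much the system earns per
step in the limit, but not how evenly the rewards arrive. For example, a pump
may deliver the right amount of water on average and still alternate between
flooding a tank and letting it run dry.

To rule out such behaviour, Br\'azdil, Forejt, Ku\v{c}era, and
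Novotn\'y~\cite{BFKN} introduced \emph{window-stability objectives}. Once in
every $D$ steps a window of $W$ consecutive states is opened, and the average
reward in each window has to lie in an interval $[\mu,\nu]$. Their algorithm for
these objectives is exponential in $W/D$. Their main hardness theorem
\cite[Theorem~12]{BFKN} accounts for this cost: the problem is $\PSPACE$-hard
for games and $\NP$-hard for graphs already on \emph{small} instances, where the
rewards are one-dimensional and no number in the objective exceeds the number of
states.

In the original proof, the window sums have two jobs. They force the player to
repeat a truth assignment, and they test whether this assignment satisfies the
clauses. The first job needs the number of true variables to be known in
advance, so the proof begins by showing that ``balanced'' variants of
$\mathsf{SAT}$ and $\mathsf{QBF}$ are hard. The second job is done by fractional
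bonuses for true literals, which are withdrawn and returned at clause-dependent
positions of extra paths. A case analysis of the windows then shows that the two
mechanisms do not interfere.

\smallskip
\noindent
\textbf{Our contribution} has two parts.

\smallskip
\noindent
(A) We prove the theorem of~\cite{BFKN} without balanced formulae, bonuses,
extra paths, or estimates. We write \emph{true} as the rewards $2,0$ and
\emph{false} as $0,2$, so that all assignments have the same total reward. We
leave the clauses to the graph: the player names a literal, and then passes
through a gadget from which the branch falsifying this literal has been removed.
The windows now have only to copy the assignment, and $\mu=\nu=1$ achieves this.
The entire proof is in Section~\ref{sec-hardness}, and it relies only on the
hardness of $\mathsf{3}$-$\mathsf{SAT}$ and $\mathsf{QBF}$.

\smallskip
\noindent
(B) As a by-product, we show that small instances are $\PSPACE$-complete for
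graphs and $\EXPTIME$-complete for games. If a window sum may deviate from $W$
by one, then the pair $2,0$ can turn into $0,2$, but only by way of $1,1$. The
graph controls where $1,1$ is available, and so the window becomes a rewritable
tape. This is done in Section~\ref{sec-exact}, which is not needed for~(A).

\smallskip
\noindent
\textbf{Related work.}
The closest work is~\cite{BFKN}. From there we take the idea that overlapping
windows can force an assignment to be repeated, and also the layout of the
reduction in~(A): a first gadget in which both players choose the assignment,
followed by a cycle through the clauses. Writing each bit next to its complement
is the folklore Manchester (or dual-rail) code. Describing the assignments that
satisfy a formula as a union of products is familiar from hardness proofs for
regular expressions without star~\cite{SM}.

Window versions of the mean payoff go back to Chatterjee, Doyen, Randour, and
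Raskin~\cite{CDRR}. They simulate space-bounded alternating machines, as we do
in~(B), but with an unbounded number of reward dimensions and a window size
given in binary. Kla\v{s}ka et al.~\cite{KKKMR1,KKKMR2} prove $\NP$-hardness on
graphs for other local stability problems, which concern local state frequencies
or a general evaluation function of the window averages, and which involve no
adversary. To our knowledge, the lower bounds in~(B) are new.

\section{Preliminaries}
\label{sec-prelims}

We follow the terminology of~\cite{BFKN}. A \emph{game}
$\game=(S,(S_\Box,S_\Diamond),E)$ is a finite directed graph $(S,E)$ without
dead ends whose states are divided between Player~$\Box$ and Player~$\Diamond$.
We call it a \emph{graph} if $S_\Diamond=\emptyset$. A \emph{run} is an infinite
path. A \emph{strategy} of a player chooses a successor whenever the path played
so far ends in a state of this player, and the choice may depend on the whole
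path.

A (one-dimensional) \emph{window-stability objective}
$\Phi=(W,D,\varrho,\mu,\nu)$ consists of positive integers $W$ and $D$ with $D$
dividing $W$, a reward function $\varrho:S\to\Nset_0$, and rational bounds
$\mu,\nu$. A run $v_0,v_1,\ldots$ \emph{satisfies} $\Phi$
if\footnote{Our reductions also work if the window with $\ell=0$ is exempt, since
its average is always~$1$ in the games we construct.}
\[
  \mu \;\le\; \frac{1}{W}\sum_{i=0}^{W-1}\varrho(v_{\ell D+i}) \;\le\; \nu
  \qquad\text{for all } \ell\ge 0 .
\]
To \emph{solve} an instance $(\game,s,\Phi)$ is to decide whether Player~$\Box$
has a strategy under which every run from the state $s$ satisfies~$\Phi$. If she
has one, we say that she \emph{wins}. The instance is \emph{small} if $W$, $D$,
all rewards, and the numerators and denominators of $\mu$ and $\nu$ in lowest
terms are at most~$|S|$.

A formula $\psi=Q_1y_1\cdots Q_ny_n\,\varphi$, where $Q_i\in\{\exists,\forall\}$
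and $\varphi$ is in 3-CNF, is true iff the existential player can force
$\varphi$ to hold when the variables are set in the order $y_1,\ldots,y_n$, each
by the player named by its quantifier. Deciding this is the problem
$\mathsf{QBF}$, which is $\PSPACE$-hard~\cite{SM}. The case where all $Q_i$ are
existential is $\mathsf{3}$-$\mathsf{SAT}$, which is $\NP$-hard~\cite{Cook}. All
reductions run in polynomial time.

\section{Lower Bounds for Small Instances}
\label{sec-hardness}

We describe our only gadget in Section~\ref{sec-chains} and use it to prove the
hardness theorem in Section~\ref{sec-reduction}.

\subsection{Chains and Their Window Sums}
\label{sec-chains}

Fix $n\ge1$. A \emph{box} is a product $A_1\times\cdots\times A_n$ of non-empty
subsets of $\{-1,0,1\}$. We write $\bx{i}{a}$ for the box whose $i$-th factor is
$\{a\}$ and whose other factors are $\{-1,1\}$.

\begin{definition}
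\label{def-chain}
A \emph{chain} for the box $A_1\times\cdots\times A_n$ has states $s_i$,
$t_i^a$, and $u_i^a$, where $1\le i\le n$ and $a\in A_i$, with rewards
\[
  \varrho(s_i)=1,\qquad \varrho(t_i^a)=1+a,\qquad \varrho(u_i^a)=1-a .
\]
Its edges are $s_i\to t_i^a\to u_i^a$ and, for $i<n$, also $u_i^a\to s_{i+1}$
(see Figure~\ref{fig-chain}). The state $s_1$ is its \emph{entry} and the states
$u_n^a$ are its \emph{exits}. To \emph{link} a chain $L$ to a chain $L'$ is to
add an edge from every exit of $L$ to the entry of~$L'$.

A \emph{chain game} consists of two or more disjoint chains, each linked to at
least one chain. Play starts at the entry of a designated \emph{initial} chain.
States belong to Player~$\Box$ unless we say otherwise.
\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.3cm,y=0.65cm,>=stealth,font=\small,
                    st/.style={circle,draw,inner sep=2pt}]
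  \foreach \i/\p in {1/0,2/3,3/6} {
    \node[st,label=above:$s_{\i}$] (s\i) at (\p,0) {$1$};
    \node[st] (t\i) at (\p+1,1) {$2$};
    \node[st] (u\i) at (\p+2,1) {$0$};
    \draw[->] (s\i) -- (t\i);
    \draw[->] (t\i) -- (u\i);
  }
  \foreach \i/\p in {1/0,3/6} {
    \node[st] (f\i) at (\p+1,-1) {$0$};
    \node[st] (g\i) at (\p+2,-1) {$2$};
    \draw[->] (s\i) -- (f\i);
    \draw[->] (f\i) -- (g\i);
  }
  \draw[->] (u1) -- (s2);
  \draw[->] (g1) -- (s2);
  \draw[->] (u2) -- (s3);
  \draw[->,dashed] (u3) -- (8.9,1);
  \draw[->,dashed] (g3) -- (8.9,-1);
\end{tikzpicture}
\caption{A chain for the box $\bx{2}{1}$ with $n=3$. The numbers in the states
are rewards.}
\label{fig-chain}
\end{figure}

One passage through a chain visits $3n$ states. If these include
$t_1^{a_1},\ldots,t_n^{a_n}$, we say that the passage \emph{spells}
$(a_1,\ldots,a_n)$. The vectors that can be spelled in a chain are exactly the
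elements of its box, and a run spells an infinite sequence of vectors. For
$e\in\{0,1\}$ we put
\[
  \Phi_e=\Bigl(3n,\;1,\;\varrho,\;1-\frac{e}{3n},\;1+\frac{e}{3n}\Bigr).
\]
This objective says that the sum of any $3n$ consecutive rewards differs from
$3n$ by at most~$e$. A chain game with the objective $\Phi_e$ is a small
instance, because it has at least $6n$ states and no number involved
exceeds~$3n+1$.

\begin{lemma}
\label{lem-window}
A run of a chain game that spells $x^0,x^1,\ldots$ satisfies $\Phi_e$ iff
$|x^{k+1}_i-x^k_i|\le e$ for all $k\ge0$ and $1\le i\le n$.
\end{lemma}

\begin{proof}
The rewards along the run come in triples $(1,\,1+x^k_i,\,1-x^k_i)$, each of
sum~$3$. A window that starts at the first state of a triple consists of $n$
triples, so its sum is~$3n$. Moving this window by one step drops a $1$ and adds
a $1$, so the sum is still~$3n$. Moving it once more drops $1+x^k_i$ and adds
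$1+x^{k+1}_i$, which gives $3n+x^{k+1}_i-x^k_i$. As $k$ and $i$ vary, these are
all the windows.
\end{proof}

\subsection{The Reduction}
\label{sec-reduction}

The first sentence of the next theorem is \cite[Theorem~12]{BFKN}.

\begin{theorem}
\label{thm-main}
On small instances, solving a one-dimensional window-stability objective is
$\PSPACE$-hard for games and $\NP$-hard for graphs. This holds even if $D=1$,
$\mu=\nu=1$, and all rewards lie in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
Let $\psi=Q_1y_1\cdots Q_ny_n\,(C_1\wedge\cdots\wedge C_m)$, where $m\ge1$ and
each clause $C_j$ has between one and three literals. We read $1$ as \emph{true}
and $-1$ as \emph{false}. The assignments that satisfy a given literal then form
a box, namely $\bx{i}{1}$ for $y_i$ and $\bx{i}{-1}$ for $\neg y_i$. We take the
objective $\Phi_0$ and the following chain game.
\begin{itemize}
\item The initial chain $L_0$ is a chain for $\{-1,1\}^n$. Its state $s_i$
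  belongs to Player~$\Diamond$ iff $Q_i=\forall$.
\item For $1\le j\le m$, \emph{layer $j$} contains, for each literal of $C_j$, a
  fresh chain for the box of this literal.
\item $L_0$ is linked to all chains of layer~$1$. Every chain of layer $j$ is
  linked to all chains of layer $j+1$, where layer $m+1$ means layer~$1$.
\end{itemize}
This game has at most $5n(3m+1)$ states and is computable in polynomial time.

Suppose that the passage through $L_0$ has spelled an assignment~$x$. All later
moves belong to Player~$\Box$. By Lemma~\ref{lem-window}, the run satisfies
$\Phi_0$ iff she spells $x$ in every later passage. She can spell $x$ in layer
$j$ iff $x$ lies in the box of some literal of $C_j$, that is, iff $x$ satisfies
$C_j$. Every run visits all layers, so she can complete the run to one that
satisfies $\Phi_0$ iff $x$ satisfies all clauses.

In $L_0$, the values $x_1,\ldots,x_n$ are chosen in this order, the universal
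ones by Player~$\Diamond$ and the existential ones by Player~$\Box$. Hence
Player~$\Box$ wins iff $\psi$ is true, which gives $\PSPACE$-hardness. If all
quantifiers are existential, then the game is a graph, which gives
$\NP$-hardness.
\end{proof}

\section{The Exact Complexity of Small Instances}
\label{sec-exact}

So far we have used only $\Phi_0$, under which the spelled vector never changes.
By Lemma~\ref{lem-window}, the objective $\Phi_1$ forbids just one thing, which
we call a \emph{jump}: a coordinate changing from $1$ to $-1$, or from $-1$ to
$1$, between two consecutive passages. We use this to simulate a tape.

A \emph{machine} has a finite set of control states and a tape of $n$ cells over
$\{-1,1\}$. A configuration $(q,i,x)$ consists of a control state, a head
position, and a tape content. The initial configuration $(q_0,1,w)$ is part of
the description of the machine. Each control state $q$ is of one of three kinds.
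\begin{itemize}
\item If $q$ is \emph{ordinary}, then $q$ and the scanned symbol determine the
  symbol to be written, the next control state, and a move of the head by at
  most one cell. A head that would leave the tape stays in place.
\item If $q$ is \emph{branching}, then its owner, the existential or the
  universal player, chooses one of two given next control states. The tape and
  the head do not change.
\item If $q$ is \emph{rejecting}, then the machine stops.
\end{itemize}
The machine is \emph{safe} if the existential player can avoid the rejecting
states forever. Safety is $\PSPACE$-hard for machines without branching states,
and $\EXPTIME$-hard in general. Indeed, every language in $\PSPACE$ is decided
by a deterministic Turing machine in polynomial space, and every language in
$\EXPTIME$ by an alternating Turing machine in polynomial space~\cite{CKS}. A
step counter makes all computations halt. To reach the form above, encode the
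tape symbols in binary, pad the input to the space bound, separate branching
from tape operations, and let the accepting states idle forever.

\begin{theorem}
\label{thm-exact}
On small instances, solving a one-dimensional window-stability objective is
$\PSPACE$-complete for graphs and $\EXPTIME$-complete for games. The lower
bounds hold even if $D=1$ and all rewards lie in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.}
Given a machine, we build a chain game with the objective~$\Phi_1$. For each
control state $q$ and head position $i$, it has a chain $K_{q,i}$ for
$\{-1,1\}^n$. The initial chain is a chain for $\{w\}$, and it is linked to
$K_{q_0,1}$. For every $q$ and $i$ we add the following.
\begin{itemize}
\item Let $q$ be ordinary. For each $a\in\{-1,1\}$, suppose that on scanning $a$
  in cell $i$ the machine writes $b$, enters $q'$, and moves to cell~$i'$. We
  add three fresh chains, shown here by their boxes, with the links
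  \[
    K_{q,i}\;\to\;\bx{i}{a}\;\to\;\bx{i}{0}\;\to\;\bx{i}{b}\;\to\;K_{q',i'} .
  \]
\item Let $q$ be branching, with next states $q_1$ and $q_2$. We link $K_{q,i}$
  to $K_{q_1,i}$ and $K_{q_2,i}$. If $q$ is universal, the exits of $K_{q,i}$
  belong to Player~$\Diamond$.
\item Let $q$ be rejecting. We add fresh chains for $\bx{1}{1}$ and
  $\bx{1}{-1}$, link them to each other, and link $K_{q,i}$ to the first of
  them.
\end{itemize}
The construction takes polynomial time, and it yields a graph if the machine has
no branching states.

A passage through $K_{q,i}$ that spells $x$ \emph{represents} the configuration
$(q,i,x)$. Without a jump, the first such passage represents $(q_0,1,w)$. We
determine all ways of continuing without a jump from a passage that represents
$(q,i,x)$.

If $q$ is ordinary, Player~$\Box$ chooses some $a$, and four passages later she
spells a vector $x'$ in $K_{q',i'}$. The coordinates other than $i$ are confined
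to $\{-1,1\}$ throughout, so they avoid a jump iff they stay constant.
Coordinate $i$ takes the values $x_i,a,0,b,x'_i$, so it avoids a jump iff
$a=x_i$ and $x'_i=b$. Thus there is exactly one continuation, and it leads to
the successor configuration. If $q$ is branching, the player corresponding to
its owner chooses $K_{q_1,i}$ or $K_{q_2,i}$, where Player~$\Box$ can and must
spell $x$ again. If $q$ is rejecting, a jump is unavoidable.

So the play without jumps follows the machine step by step, with the same
choices for the same players, and it can go on exactly as long as no rejecting
state is reached. By Lemma~\ref{lem-window}, Player~$\Box$ wins iff the machine
is safe.

\smallskip
\noindent
\emph{Upper bounds.}
As in~\cite{BFKN}, we store the open windows in the states of a larger game.
Given a small instance, let the \emph{position} after a path $v_0,\ldots,v_r$
consist of $v_r$, the last $\min\{r+1,W\}$ rewards, and the residue of $r+1$
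modulo~$D$. There are at most $N=|S|\cdot(|S|+2)^W\cdot D$ positions, and each
has polynomial size. Call a position \emph{bad} if its residue is $0$ and it
stores $W$ rewards whose average lies outside $[\mu,\nu]$. Since $D$ divides
$W$, a run satisfies the objective iff it meets no bad position.

The positions from which Player~$\Diamond$ can force a visit to a bad position
are found by the usual backward iteration in time polynomial in~$N$. This gives
membership in $\EXPTIME$. In a graph, Player~$\Box$ wins iff some path of $N$
steps from the initial position avoids the bad positions, because such a path
contains a cycle. The path can be guessed step by step in polynomial space, and
nondeterministic polynomial space equals $\PSPACE$~\cite{Savitch}.
\end{proof}

\end{document}
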